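# Sharp limits of Stratonovich acceleration for Langevin dynamics: logarithmic Sobolev constants and mixing times

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reversible Stratonovich perturbation can greatly enlarge the spectral gap of overdamped Langevin dynamics. We ask how much of this gain reaches the logarithmic Sobolev constant. For a product of $N$ identical smooth targets, one noise field of subexponential size and Lipschitz constant $o(\sqrt N)$ leaves this constant asymptotically unchanged. The threshold is sharp: on a torus, when the same field acts on every factor with strength of order $\sqrt N$, we identify the limit exactly. For a Gaussian target, no finite family of fields with derivative $o(|x|)$ improves the constant at all. In even dimension, one explicit field of quadratic growth raises it to the order of the median eigenvalue of the precision matrix. Finally, we bound from below the Gaussian $\chi^2$ mixing time under any single linear noise. At unit strength, the pairwise matching of Louis, Pavliotis and Vilmart attains this bound up to dimension-free constants, provided the largest and median eigenvalues are of order one.

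## 1 Introduction

Let $\mu\propto e^{-V}$ be a probability measure on $\mathbb R^d$ or on a flat torus, with $V$ smooth. Langevin samplers approximate $\mu$ by running a diffusion that leaves it invariant. When $V$ has several length scales, this diffusion relaxes slowly, and it is natural to modify it without changing its equilibrium.

Call a smooth vector field $g$ *admissible* if $\nabla\cdot(ge^{-V})=0$. Adding an admissible drift gives the nonreversible samplers, whose Gaussian theory is well developed [12, 15]. Abdulle, Pavliotis and Vilmart [1] instead let $g$ carry a scalar Brownian motion $\beta$, independent of $W$:

$$dX_t=-\nabla V(X_t)\,dt+\sqrt2\,g(X_t)\circ d\beta_t+\sqrt2\,dW_t. \tag{1}$$

This process is reversible, with Dirichlet form

$$\mathcal E(u)=\|\nabla u\|^2+\|g\cdot\nabla u\|^2,$$

where the norms are those of $L^2(\mu)$. With several independent noises, the last term becomes $\sum_j\|g_j\cdot\nabla u\|^2$. The spectral gap $\lambda(g)$ and the logarithmic Sobolev constant $\rho(g)$ are the best constants in

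$$\lambda\operatorname{Var}(u)\le\mathcal E(u),\qquad \rho\operatorname{Ent}(u^2)\le2\mathcal E(u),\qquad u\in C_c^\infty .$$

Louis, Pavliotis and Vilmart [16] recently quantified the gain in $\lambda$ for Gaussian targets. They pair fast directions with slow ones and obtain a gap that can remain of order one as the unperturbed gap tends to zero. The mechanism is related to stabilization by noise [2].

A gap alone gives weak information about a cold start. Put

$$D(\nu)=\log\big(1+\chi^2(\nu\,|\,\mu)\big).$$

If $D(\nu_0)=H$ is large, the gap guarantees mixing after a time of order $H/\lambda$, and $H$ is typically proportional to the dimension. A logarithmic Sobolev inequality would give a time of order $\rho^{-1}\log H$. We are not aware of an earlier estimate of $\rho(g)$ beyond the general bounds $\rho(0)\le\rho(g)\le\lambda(g)$.

The closest precedents come from kinetic theory. Kac's model has a uniform gap but no uniform entropy production bound [9]. For its partially thermostated version, Tossounian and Vaidyanathan [21] prove a gap and eventual entropy decay, and note that this does not yield an entropy production bound. Large-system limits of logarithmic Sobolev constants have also been studied for weakly interacting diffusions [7]. There the interaction lies in the measure, whereas here it lies in the Dirichlet form.

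### Our contributions

We prove obstructions to extending the acceleration of [16] beyond the spectral gap, together with matching constructions. The following statement summarizes Theorems 2–4.

**Theorem 1 (Limits of the acceleration).**

1. *For $\mu^{\otimes N}$, one admissible field $G_N$ with $\operatorname{Lip}(G_N)=o(\sqrt N)$ and $|G_N(0)|\le e^{o(N)}$ gives no asymptotic gain in $\rho$. On a torus, a field acting identically on all factors with strength $\sqrt{\alpha N}$ gives the limit (5), which can be arbitrarily large.*
2. *For a Gaussian target whose precision matrix has eigenvalues $1\ge s_1\ge\dots\ge s_d>0$, every finite family of admissible fields with derivative $o(|x|)$ has $\rho=s_d$. If $d=2n$, one admissible field with derivative $O(|x|)$ has $\rho\ge s_n/20$.*
3. *For the same target, with $d=2n$ and $s_n\ge c>0$, let $T(H)$ be the worst-case $\chi^2$ mixing time from $D(\nu_0)\le H$, where $H\ge1$. The pairwise matching at unit strength satisfies*
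$$1+T(H)\asymp s_d^{-1}\log\big(1+s_d\sqrt H\big),$$
*with constants depending only on $c$. No single linear noise of at most unit strength achieves a smaller order.*

### Notation used in the paper

We write $\operatorname{Ent}(f)=\mu(f\log f)-\mu(f)\log\mu(f)$. The unperturbed generator is $\mathcal L=\Delta-\nabla V\cdot\nabla$, and its constants are $\lambda_0$ and $\rho_0$. The adjoint in $L^2(\mu)$ is denoted by $\#$, and $L_0^2$ is the subspace of centered functions. For functions of a real parameter $\theta$, $\|\cdot\|$ is the Lebesgue $L^2$ norm. For matrices it is the operator norm. The Gaussian law with mean $a$ and covariance $\Sigma$ is $\mathsf N(a,\Sigma)$.

### Outline of this work

Section 2 recalls the constructions and inequalities that we use. Section 3 states the results. They are proved in Section 4 for product targets and in Section 5 for Gaussian targets. Section 6 concludes.

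## 2 Reversible and nonreversible perturbations

### 2.1 Pairwise matching

Let $V(x)=x^TSx/2$, with $S=\operatorname{diag}(s_1,\dots,s_d)$ and $1\ge s_1\ge\dots\ge s_d>0$. The admissible linear fields are $g(x)=JSx$ with $J$ skew-symmetric. In the coordinates $y=S^{1/2}x$, the target is standard Gaussian and (1) reads

$$dY_t=-SY_t\,dt+\sqrt2\,KY_t\circ d\beta_t+\sqrt{2S}\,dW_t,\qquad K=S^{1/2}JS^{1/2}. \tag{2}$$

We call $\|K\|$ the *strength* of the noise.

For $d=2n$, put $i^*=d+1-i$. The pairwise matching of [16] is the skew-symmetric matrix $J_0$ whose only nonzero entries above the diagonal are $(J_0)_{ii^*}=(s_is_{i^*})^{-1/2}$, $i\le n$. The matrix $\delta J_0$ has strength $\delta$. It is proved in [16] that the corresponding gap tends to

$$\gamma_{\min}=\min_{i\le n}(s_i+s_{i^*})\in[s_n,2s_n]$$

as $\delta\to\infty$.

### 2.2 Classical inequalities

We use the following facts from [3]. The constant $\rho_0$ is the same for $\mu$ and $\mu^{\otimes N}$. It is positive on a torus, and the uniform measure on an interval also satisfies a logarithmic Sobolev inequality. Rothaus' lemma states that

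$$\operatorname{Ent}(u^2)\le\operatorname{Ent}\big((u-\mu(u))^2\big)+2\operatorname{Var}(u).$$

For the standard Gaussian measure, $\partial_i^\#=y_i-\partial_i$. The operator $\mathcal N=\sum_i\partial_i^\#\partial_i$ equals $k$ on the $k$-th Wiener chaos $\mathcal H_k$. Gross' inequality is $\operatorname{Ent}(u^2)\le2\langle u,\mathcal Nu\rangle$. In the setting of Section 2.1, $\rho_0=\lambda_0=s_d$.

Suppose that $\|M\|^2\le r\le1$. Nelson's theorem [18] says that the kernel $y\mapsto\mathsf N(My,I-MM^T)$ sends a density $f$ to a density of $L^2$ norm at most $\|f\|_{L^{1+r}}$. Since $\mu(f^{1+r})\le\mu(f^2)^r$, the image $\nu'$ of a law $\nu$ satisfies

$$D(\nu')\le2rD(\nu). \tag{3}$$

Finally, let $h$ denote differential entropy. For a Schwartz function $\psi$ of unit Lebesgue $L^2$ norm, with unitary Fourier transform $\hat\psi$, Hirschman's inequality [13] gives

$$h(|\psi|^2)+h(|\hat\psi|^2)\ge d\log(2\pi).$$

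### 2.3 A nonreversible benchmark

Suppose that $J_0Sx$ is used as a drift instead of a noise. The transition kernel then has Nelson's form, with $M_t=e^{t(K-S)}$. Along $\dot y=(K-S)y$, the quantity $y_i^2+y_{i^*}^2-(s_i-s_{i^*})y_iy_{i^*}$ decays at the exact rate $s_i+s_{i^*}$. Hence $\|M_t\|^2\le3e^{-s_nt}$. By (3), any law with $D(\nu_0)\le H$, where $H\ge1$, reaches $\chi^2\le1$ by the time

$$s_n^{-1}\log(9H). \tag{4}$$

## 3 Logarithmic Sobolev and mixing time analysis

### 3.1 Critical strength for product targets

Let $g$ be admissible for a measure $\mu$ on $\mathbb T^m$, and let $(\Phi_\theta)_{\theta\in\mathbb R}$ be its flow. Set

$$E_\theta(u)=\|\nabla(u\circ\Phi_\theta)\|^2,\qquad \bar E_\phi(u)=\int_{\mathbb R}\phi(\theta)^2E_\theta(u)\,d\theta .$$

For $\alpha\ge0$, define

$$\rho_*(\alpha)=\inf_{\phi,u}\ \frac{2\alpha\|\phi'\|^2+2\bar E_\phi(u)}{\operatorname{Ent}(u^2)}. \tag{5}$$

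Here $\phi\in H^1(\mathbb R)$ has compact support, $u\in H^1(\mathbb T^m)$, both have unit $L^2$ norm, and $\operatorname{Ent}(u^2)>0$. By density, smooth functions give the same infimum. Concentrating $\phi$ at a point shows that $\rho_*(0)=\rho_0$.

Write $g^{\oplus N}(x)=(g(x_1),\dots,g(x_N))$. In (1), this field moves all factors with one Brownian motion, just as the pairwise matching moves all its planes.

**Theorem 2.**

**(i)** *Let $\mu\propto e^{-V}$ be a smooth target on $\mathbb R^m$ or $\mathbb T^m$. Let $G_N$ be any admissible fields for $\mu^{\otimes N}$ with $\operatorname{Lip}(G_N)=o(\sqrt N)$ and $|G_N(0)|\le e^{o(N)}$. Then $\rho(G_N)\to\rho_0$.*

**(ii)** *On $\mathbb T^m$, let $g$ be admissible and let $\delta_N^2/N\to\alpha\in[0,\infty)$. Then*

$$\lim_{N\to\infty}\rho\big(\delta_N\,g^{\oplus N}\big)=\rho_*(\alpha).$$

**(iii)** *On $\mathbb T^m$, if $g$ is admissible and its flow is weakly mixing, then*

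$$\lim_{\alpha\to\infty}\rho_*(\alpha)=\infty,\qquad \lim_{\delta\to\infty}\ \inf_{N\ge1}\lambda\big(\delta\,g^{\oplus N}\big)=\infty .$$

Thus a strength independent of $N$ can produce any prescribed spectral gap, while any fixed gain in $\rho$ requires strength of order $\sqrt N$.

**Remark 1.** Part (i) assumes no product structure on $G_N$. If $V$ has bounded Hessian, it covers all fields $J_N\nabla\big(\sum_iV(x_i)\big)$ with $J_N$ skew-symmetric and $\|J_N\|=o(\sqrt N)$.

**Remark 2.** A field as in (iii) exists for every smooth $V$ when $m\ge2$. Indeed, there are weakly mixing smooth time changes of linear flows on $\mathbb T^m$ [10]. They preserve a smooth positive probability density, which Moser's theorem [17] carries to $\mu$ by a diffeomorphism. These fields are not of the form $J\nabla V$.

### 3.2 Critical growth for Gaussian targets

For Gaussian targets, the obstruction is already present in fixed dimension and at every strength.

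**Theorem 3.** *Let $S$ be as in Section 2.1.*

**(i)** *Let $V(x)=x^TSx/2+\psi(x)$, with $\psi$ smooth and $|\nabla\psi(x)|=o(|x|)$ at infinity. Every finite family of admissible fields with $\|\nabla g_j(x)\|=o(|x|)$ has $\rho\le s_d$. If $\psi=0$, then $\rho=s_d$.*

**(ii)** *Let $\psi=0$ and $d=2n$. The field*

$$g(x)=\sqrt{d+2V(x)}\;J_0Sx$$

*is admissible, satisfies $\|\nabla g(x)\|=O(|x|)$ at infinity, and has $s_n/20\le\rho(g)\le2s_n$.*

Part (i) applies to all the Gaussian constructions of [16], including those with several noises. Part (ii) shows that $o(|x|)$ cannot be replaced by $O(|x|)$ in the condition on the fields.

### 3.3 Mixing time under a linear noise

For the dynamics (2), with law $\nu_t$ at time $t$, define

$$T(H)=\inf\{t\ge0:\ \chi^2(\nu_t\,|\,\mu)\le1\text{ whenever }D(\nu_0)\le H\},\qquad \tau(z)=\frac{\log(1+s_dz)}{s_d}.$$

**Theorem 4.** *Let $S$ be as in Section 2.1, and let $H\ge1$ and $\delta\ge1$.*

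**(i)** *Every linear noise of strength at most $\delta$ satisfies*

$$T(H)\ge\frac12\,\tau\Big(\frac{\sqrt H}{8\delta}\Big)-1.$$

**(ii)** *If $d=2n$ and $J=\delta J_0$, then*

$$T(H)\le\max\Big\{\tau\Big(\frac{13\sqrt H}{\delta\sqrt{s_n}}\Big),\ \frac{2\log(17H)}{s_n}\Big\}.$$

The function $\tau$ is concave, vanishes at zero, and is at least $\log(1+z)$. This gives part 3 of Theorem 1. In particular, for $\delta=1$, $s_n\asymp1$ and $1\ll H\le s_d^{-2}$, the mixing time has order $\sqrt H$. The spectral gap gives only $O(H)$, while the nonreversible sampler with the same matrix needs $O(\log H)$ by (4).

**Remark 3.** The slowdown also occurs from the mode, the starting point used in the multidimensional Gaussian experiments of [16]. If $X_0=0$ and $s_d$ has multiplicity $q$, we show that every linear noise of strength at most $\delta$ satisfies

$$D(\nu_t)\ge\frac q8e^{-4s_dt}-120\,\delta^2t(1+t),\qquad t>0. \tag{6}$$

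For $q=d/2$, $s_d\le d^{-1/2}$ and $\delta=1$, reaching $\chi^2\le1$ therefore takes time $\Omega(\sqrt d)$.

**Remark 4.** These bounds do not exclude faster decay of relative entropy with a prefactor. Conditionally on $\beta$, the kernel of (2) has Nelson's form with a random matrix $M_t$ (Section 5.4). It factors through the kernel with matrix $\|M_t\|I$. Gross' inequality and convexity therefore give

$$\mathrm{KL}(\nu_t\,|\,\mu)\le\mathbb E\|M_t\|^2\;\mathrm{KL}(\nu_0\,|\,\mu).$$

Testing the semigroup on $|y|^2-d$ gives $\mathbb E\|M_t\|^2\le\mathbb E\operatorname{Tr}(M_t^TM_t)\le de^{-\lambda t}$.

## 4 Proof for product targets: averaging along the flow

A state in which all $N$ factors are out of equilibrium has entropy of order $N$. Averaging it along the flow makes it nearly insensitive to the noise. Since the flow has only one parameter, little entropy is lost. We first make this precise, and then show that such states are asymptotically optimal.

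### 4.1 Upper bounds

The entropy estimate in the next lemma is a variant of Efroimovich's inequality [8].

**Lemma 1.** *Let $g$ be admissible and Lipschitz, with flow $\Phi$. Let $u$ and $\phi$ be smooth, compactly supported and of unit norm. Set*

$$U(x)=\Big(\int\phi(\theta)^2u(\Phi_\theta x)^2\,d\theta\Big)^{1/2}.$$

*Then $\|U\|=1$, $\|\nabla U\|^2\le\bar E_\phi(u)$, $\|g\cdot\nabla U\|\le\|\phi'\|$, and*

$$\operatorname{Ent}(U^2)\ge\operatorname{Ent}(u^2)+\int\phi^2\log\phi^2\,d\theta-\frac12\log\big(\|\phi'\|^2+\|g\cdot\nabla u\|^2\big).$$

*Proof.* The function $U$ is Lipschitz with compact support, so it is a valid test function. Invariance of $\mu$ gives $\|U\|=1$, and Cauchy–Schwarz gives the bound on $\nabla U$. Differentiating

$$U(\Phi_sx)^2=\int\phi(\theta-s)^2u(\Phi_\theta x)^2\,d\theta$$

at $s=0$ gives $|g\cdot\nabla U|^2\le\int\phi'^2\,(u\circ\Phi_\theta)^2\,d\theta$ almost everywhere. Integration proves the third assertion.

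Put $v(\theta,x)=\phi(\theta)u(\Phi_\theta x)$ and $Z(x)^2=\int(\partial_\theta v)^2d\theta$. Then $\sup_\theta v^2\le\int|v\,\partial_\theta v|\,d\theta\le UZ$. By Jensen's inequality for the measure $U^2\mu$,

$$\iint v^2\log v^2\,d\theta\,d\mu\le\operatorname{Ent}(U^2)+\int U^2\log\frac ZU\,d\mu\le\operatorname{Ent}(U^2)+\frac12\log\|Z\|^2 .$$

The left side equals $\operatorname{Ent}(u^2)+\int\phi^2\log\phi^2$. Since $\langle u,g\cdot\nabla u\rangle=0$, we have $\|Z\|^2=\|\phi'\|^2+\|g\cdot\nabla u\|^2$. ∎

*Proof of Theorem 2(i).* Tensorization gives $\rho(G_N)\ge\rho_0$. For the converse, fix $u$ and $\phi$ as in Lemma 1, with $u$ defined on one factor and $\operatorname{Ent}(u^2)>0$. Put

$$\ell_N=\operatorname{Lip}(G_N),\qquad \varepsilon_N=\big(\sqrt N(1+\ell_N)\big)^{-1/2}\le1 .$$

Then $\ell_N\varepsilon_N\to0$ and $\varepsilon_N^{-2}=o(N)$.

Apply Lemma 1 to $G_N$, $u^{\otimes N}$ and $\varepsilon_N^{-1/2}\phi(\cdot/\varepsilon_N)$. The flow at time $\theta$ has Lipschitz constant at most $e^{\ell_N|\theta|}$, so

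$$\mathcal E(U)\le(1+o(1))N\|\nabla u\|^2+o(N).$$

On the support of $u^{\otimes N}$ we have $|G_N|\le|G_N(0)|+C\sqrt N\ell_N\le e^{o(N)}$. Hence $\operatorname{Ent}(U^2)\ge N\operatorname{Ent}(u^2)-o(N)$. It follows that $\limsup\rho(G_N)\le2\|\nabla u\|^2/\operatorname{Ent}(u^2)$, and we take the infimum over $u$. ∎

*Proof of the upper bound in Theorem 2(ii).* Fix smooth $\phi$ and $u$ in (5), and apply Lemma 1 to $g^{\oplus N}$, $u^{\otimes N}$ and $\phi$. For the form associated with $\delta_Ng^{\oplus N}$, we obtain

$$\mathcal E(U)\le N\bar E_\phi(u)+\delta_N^2\|\phi'\|^2,\qquad \operatorname{Ent}(U^2)\ge N\operatorname{Ent}(u^2)-O(\log N).$$

Letting $N\to\infty$ and optimizing gives $\limsup\rho(\delta_Ng^{\oplus N})\le\rho_*(\alpha)$. ∎

### 4.2 Entropy estimates on one factor

For the rest of Section 4, each factor is $\mathbb T^m$. Put $p=\min(3,2+4/m)$.

**Lemma 2.** *There is a constant $C$, depending only on $\mu$, such that for $u,v\in H^1$ and every compactly supported $\phi$ with $\|\phi\|=1$,*

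$$|\operatorname{Ent}(u^2)-\operatorname{Ent}(v^2)|\le C\|u-v\|\,\big(\|\nabla u\|+\|\nabla v\|\big), \tag{7}$$

$$\operatorname{Ent}(u^2)^2\le C\operatorname{Var}(u)\,\bar E_\phi(u). \tag{8}$$

*If $w\in H^1$ is centered, $\|w\|=1$ and $0<\varepsilon\le1$, then*

$$\big|\operatorname{Ent}\big((1+\varepsilon w)^2\big)-2\varepsilon^2\big|\le C\varepsilon^p\bar E_\phi(w). \tag{9}$$

*Proof.* We use the Gagliardo–Nirenberg inequality $\mu(|z|^p)\le C\|z\|_{H^1}^2\|z\|^{p-2}$.

Suppose that $\|u\|=1$, and let $z=|u|-1$. Then $\|z\|\le2$, and Poincaré's inequality gives $\|z\|^2\le2\operatorname{Var}(|u|)\le C\|\nabla u\|^2$. Moreover, $(u\log u^2)^2\le C(z^2+|z|^p)$ pointwise. By homogeneity, every nonzero $u$ therefore satisfies

$$\big\|u\log(u^2/\|u\|^2)\big\|\le C\|\nabla u\|.$$

The derivative of $u\mapsto\operatorname{Ent}(u^2)$ in a direction $f$ is $2\langle f,u\log(u^2/\|u\|^2)\rangle$. Integrating along the segment from $v$ to $u$ proves (7).

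For (8), apply (7) to $u\circ\Phi_\theta$ and the constant $\mu(u)$, square, and integrate against $\phi^2$.

For (9), use $(1+z)^2\log\big((1+z)^2\big)=2z+3z^2+O(|z|^p)$, uniformly in $z\in\mathbb R$. This gives

$$\operatorname{Ent}\big((1+\varepsilon w)^2\big)=3\varepsilon^2-(1+\varepsilon^2)\log(1+\varepsilon^2)+O\big(\varepsilon^p\|\nabla w\|^2\big).$$

Since $\|\nabla w\|^2\ge\lambda_0$, this is (9) with $\|\nabla w\|^2$ on the right. Replace $w$ by $w\circ\Phi_\theta$ and integrate against $\phi^2$. ∎

### 4.3 An inequality for one factor and the flow parameter

Fix $\alpha>0$ and $0<\rho<\rho_*(\alpha)$. We first restrict (5) to a long interval. Let

$$\zeta_L(\theta)=\min\big\{1,\ L^{-1/2}\operatorname{dist}(\theta,\mathbb R\setminus[0,L])\big\}.$$

**Lemma 3.** *If $L$ is large enough, then for all $\phi\in H^1(0,L)$ and all nonnegative $u\in H^1(\mathbb T^m)$,*

$$\rho\operatorname{Ent}(u^2)\int_0^L\zeta_L^2\phi^2\,d\theta\le2\int_0^L\big(\alpha\phi'^2\|u\|^2+\phi^2E_\theta(u)\big)\,d\theta .$$

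*Proof.* Otherwise there are $L_j\to\infty$ and counterexamples $(\phi_j,u_j)$. Normalize them so that $u_j$ and $\psi_j=\zeta_{L_j}\phi_j$ have unit norm. With $h_j=\operatorname{Ent}(u_j^2)>0$, we have

$$2\int_0^{L_j}\big(\alpha\phi_j'^2+\phi_j^2E_\theta(u_j)\big)\,d\theta<\rho h_j. \tag{10}$$

Since $2E_\theta(u_j)\ge\rho_0h_j$, this implies $\|\phi_j\|^2\le\rho/\rho_0$. Consequently

$$\|\psi_j'\|\le\|\phi_j'\|+o(1),\qquad \|\phi_j'\|=O(\sqrt{h_j}).$$

If $h_j$ is bounded away from zero along a subsequence, inserting $(\psi_j,u_j)$ in (5) gives $\rho_*(\alpha)\le\rho$, a contradiction.

Hence $h_j\to0$, and so $\|\psi_j'\|\to0$. By (10), $\bar E_{\psi_j}(u_j)\le\rho h_j/2$. Poincaré's inequality then gives $\operatorname{Var}(u_j)\to0$, while (8) gives $h_j\le C\rho\operatorname{Var}(u_j)$.

Write $u_j=c_j(1+\varepsilon_jw_j)$, where $w_j$ is centered with unit norm, $c_j\to1$ and $\varepsilon_j\to0$. The numbers

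$$b_j=\bar E_{\psi_j}(w_j)\le\frac{\rho h_j}{2c_j^2\varepsilon_j^2}$$

are bounded. Thus (9) gives $h_j\sim2\varepsilon_j^2$, and $\limsup b_j\le\rho$.

Now fix $\varepsilon\in(0,1]$ and test (5) with $\psi_j$ and the normalization of $1+\varepsilon w_j$. Letting $j\to\infty$ and using (9) yields

$$\rho_*(\alpha)\,(2\varepsilon^2-C\rho\varepsilon^p)\le2\rho\varepsilon^2 .$$

As $p>2$, this is impossible for small $\varepsilon$. ∎

Fix such an $L$, and let $\sigma$ be the uniform probability on $[0,L]$. For a function $w$ on $[0,L]\times\mathbb T^m$, write $w_\theta=w(\theta,\cdot)$ and

$$Q(w)=\int\big(\alpha\|\partial_\theta w_\theta\|^2+E_\theta(w_\theta)\big)\,d\sigma(\theta).$$

If $w^2$ is a probability density for $\sigma\otimes\mu$, let $I(w)$ be the mutual information of the two coordinates. Lemma 3 treats product functions. The next lemma treats general ones, at a cost proportional to $I(w)$.

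**Lemma 4.** *For every $\eta>0$ there is $C_\eta<\infty$ such that every smooth $w>0$ of unit norm in $L^2(\sigma\otimes\mu)$ satisfies*

$$\int\zeta_L^2\operatorname{Ent}(w_\theta^2)\,d\sigma\le\Big(\frac2\rho+\eta\Big)Q(w)+C_\eta I(w).$$

*Proof.* Constants in this proof may depend on $\mu,g,\alpha,\rho,L$. Abbreviate $Q=Q(w)$ and $I=I(w)$. Let $\phi^2$ and $u^2$ be the two marginal densities of $w^2$. Cauchy–Schwarz and the bound of squared Hellinger distance by relative entropy give

$$|\phi'(\theta)|\le\|\partial_\theta w_\theta\|,\qquad \|w-\phi u\|_{L^2(\sigma\otimes\mu)}^2\le I .$$

Let $\Pi$ be convolution on $\mathbb T^m$ with a smooth probability kernel supported in a ball of small radius $r$. The form $E_\theta$ has smooth, positive definite coefficients on the compact set $[0,L]\times\mathbb T^m$. A translation of length at most $r$ therefore increases $\|\cdot\|$ and $E_\theta^{1/2}$ by a factor of at most $1+Cr$. It follows that

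$$\|\Pi z\|\le(1+Cr)\|z\|,\qquad \|z-\Pi z\|\le Cr\,E_\theta(z)^{1/2},$$

$$E_\theta(\Pi z)^{1/2}\le\min\big\{(1+Cr)E_\theta(z)^{1/2},\ C_r\|z\|\big\},$$

where $C$ does not depend on $r$.

Consider the product function

$$\tilde w_\theta=\phi(\theta)\,\Pi u=\Pi w_\theta-\Pi\big(w_\theta-\phi(\theta)u\big).$$

Use the first expression to estimate its $\theta$-derivative, and the second for everything else. This gives

$$\|w-\tilde w\|_{L^2(\sigma\otimes\mu)}\le C\big(r\sqrt Q+\sqrt I\big),\qquad \sqrt{Q(\tilde w)}\le(1+Cr)\sqrt Q+C_r\sqrt I .$$

Apply Lemma 3 to $\tilde w$ and (7) to each pair $w_\theta,\tilde w_\theta$. By Cauchy–Schwarz in $\theta$,

$$\int\zeta_L^2\operatorname{Ent}(w_\theta^2)\,d\sigma\le\frac2\rho Q(\tilde w)+C\big(r\sqrt Q+\sqrt I\big)\big(\sqrt Q+C_r\sqrt I\big).$$

Young's inequality bounds the right side by $(2/\rho+Cr)Q+C_r'I$. Choose $r$ with $Cr\le\eta$. ∎

### 4.4 The lower bound for $N$ factors

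We reveal the factors one at a time. The chain rule shows that, on average, each is almost conditionally independent of the flow parameter. This idea comes from information-theoretic proofs of product-state approximations [4].

*End of the proof of Theorem 2(ii).* For $\alpha=0$, the lower bound is tensorization. Let $\alpha>0$, and fix $\rho,L,\eta$ as above. Replacing $U$ by $\sqrt{U^2+\varepsilon}$ shows that it suffices to consider smooth $U>0$ on $(\mathbb T^m)^N$ with $\|U\|=1$. Put

$$a=\|g^{\oplus N}\cdot\nabla U\|^2,\qquad v(\theta,x)=U(\Phi_{-\theta}x_1,\dots,\Phi_{-\theta}x_N).$$

Let $(\Theta,X_1,\dots,X_N)$ have density $v^2$ with respect to $\sigma\otimes\mu^{\otimes N}$. The law of $\Theta$ is $\sigma$. Let $w_i^2$ be the conditional density of $(\Theta,X_i)$ given $X_1,\dots,X_{i-1}$. Explicitly,

$$w_i=\frac{v_i}{\sqrt{p_i}},\qquad v_i^2=\int v^2\,d\mu(x_{i+1})\cdots d\mu(x_N),$$

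where $p_i$ is the density of $(X_1,\dots,X_{i-1})$. We sum the three terms of Lemma 4 over these conditional densities.

First, $\operatorname{Ent}(v_\theta^2)=\operatorname{Ent}(U^2)$ for every $\theta$. The chain rule for entropy and the homogeneity of $\operatorname{Ent}$ give

$$\sum_{i=1}^N\mathbb E\operatorname{Ent}\big(w_i(\theta,\cdot)^2\big)=\operatorname{Ent}(U^2),\qquad\theta\in[0,L].$$

Second, passing from $v$ to $v_i$ does not increase the integrated energies in $\theta$ and $x_i$, by Cauchy–Schwarz. For $v$, invariance of $\mu$ shows that these energies are $a$ and $\|\nabla_iU\|^2$, the latter because composition with $\Phi_\theta$ in $E_\theta$ undoes $\Phi_{-\theta}$. Thus

$$\sum_{i=1}^N\mathbb E\,Q(w_i)\le\alpha Na+\|\nabla U\|^2 .$$

Third, the chain rule for mutual information and the logarithmic Sobolev inequality on $[0,L]$ give

$$\sum_{i=1}^N\mathbb E\,I(w_i)=I(\Theta;X_1,\dots,X_N)=\int\operatorname{Ent}_\sigma\big(v(\cdot,x)^2\big)\,d\mu^{\otimes N}(x)\le C_La .$$

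This last bound contains no factor $N$. Since $\int\zeta_L^2d\sigma\ge1-2L^{-1/2}$, Lemma 4 yields

$$(1-2L^{-1/2})\operatorname{Ent}(U^2)\le\Big(\frac2\rho+\eta\Big)\big(\|\nabla U\|^2+\alpha Na\big)+C_\eta C_La .$$

We have $\mathcal E(U)=\|\nabla U\|^2+\delta_N^2a$ with $\delta_N^2\sim\alpha N$. The right side is therefore at most $(2/\rho+\eta+o(1))\,\mathcal E(U)$, uniformly in $U$. Let $N\to\infty$, then $\eta\to0$, then $L\to\infty$, and finally $\rho\uparrow\rho_*(\alpha)$. ∎

### 4.5 Weakly mixing flows

The argument is in the spirit of relaxation enhancement [6]; see [5] for an application of mixing flows to Langevin dynamics. Recall that all finite products of a weakly mixing flow with itself are ergodic.

*Proof of Theorem 2(iii).* The function $\rho_*$ is nondecreasing. Suppose that it is bounded. Then there are $\alpha_j\to\infty$ and pairs $(\phi_j,u_j)$ whose quotients in (5) are bounded. By (8),

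$$\operatorname{Ent}(u_j^2)\le C\operatorname{Var}(u_j)\le C.$$

Hence $\|\phi_j'\|\to0$, and the functions $w_j=(u_j-\mu(u_j))/\operatorname{Var}(u_j)^{1/2}$ satisfy $\bar E_{\phi_j}(w_j)\le B$ for some $B$.

Let $f_1,\dots,f_q$ be an orthonormal basis of the spectral subspace of $-\mathcal L$ for $(0,2B]$. The energy bound implies

$$\sum_{l=1}^q\int\phi_j^2\,\langle w_j\circ\Phi_\theta,f_l\rangle^2\,d\theta\ge\frac12. \tag{11}$$

The $l$-th term is the inner product of the unit vector $w_j\otimes w_j$ with $A_j(f_l\otimes f_l)$, where

$$A_jF=\int\phi_j(\theta)^2\,F\circ(\Phi_{-\theta}\times\Phi_{-\theta})\,d\theta .$$

The operators $A_j$ are contractions. If $F$ is the derivative of a function $F_0$ along the product flow, integration by parts gives $\|A_jF\|\le2\|\phi_j'\|\,\|F_0\|\to0$. By ergodicity, such derivatives are dense in $L^2_0(\mu^{\otimes2})$. Therefore $A_j(f_l\otimes f_l)\to0$, contradicting (11).

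For the gap, decompose $L_0^2(\mu^{\otimes N})$ into the spaces $L_0^2(\mu)^{\otimes\mathcal I}$, indexed by nonempty sets $\mathcal I$ of factors. The generator preserves these orthogonal spaces. On a space with $|\mathcal I|=k$, the bottom of its spectrum does not depend on $N$ and is at least $k\lambda_0$. For each fixed $k$, it also tends to infinity with $\delta$. Otherwise Rellich's theorem would produce a centered unit function invariant under the $k$-fold product flow. Together these two bounds give the claim uniformly in $N$. ∎

## 5 Proof for Gaussian targets: tail and chaos estimates

### 5.1 The obstruction in the tails

*Proof of Theorem 3(i).* Let $\mathbf e$ be a unit eigenvector for $s_d$. Choose a smooth function $\xi$ supported in the unit ball, with $\int\xi^2dx=1$. For $0<\varepsilon<1/2$, set

$$\xi_R(x)=(\varepsilon R)^{-d/2}\,\xi\Big(\frac{x-R\mathbf e}{\varepsilon R}\Big),\qquad u_R=\frac{\xi_R}{\sqrt\mu},$$

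where $\mu$ also denotes the target density. We let $R\to\infty$ with $\varepsilon$ fixed. On the support of $\xi_R$,

$$V=R^2\big(s_d/2+O(\varepsilon)+o(1)\big),\qquad|\nabla V|=R\big(s_d+O(\varepsilon)+o(1)\big).$$

Also $\int\xi_R^2\log\xi_R^2\,dx=O(\log R)$ and $\|\nabla\xi_R\|_{L^2(dx)}=O(1/R)$. Since $\sqrt\mu\,\nabla u_R=\nabla\xi_R+\frac12\xi_R\nabla V$, we obtain

$$\operatorname{Ent}(u_R^2)=R^2\big(s_d/2+O(\varepsilon)+o(1)\big),\qquad\|\nabla u_R\|^2=R^2\big(s_d^2/4+O(\varepsilon)+o(1)\big).$$

Admissibility means that $g_j\cdot\nabla V=\nabla\cdot g_j$. Hence

$$\sqrt\mu\;g_j\cdot\nabla u_R=g_j\cdot\nabla\xi_R+\tfrac12\,\xi_R\,\nabla\cdot g_j .$$

On the support, $|g_j|=o(R^2)$ and $|\nabla\cdot g_j|=o(R)$. Each noise thus contributes $o(R^2)$ to $\mathcal E(u_R)$. Letting $R\to\infty$ and then $\varepsilon\to0$ gives $\rho\le s_d$. If $\psi=0$, then also $\rho\ge\rho_0=s_d$. ∎

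### 5.2 A lower bound on every Wiener chaos

From now on we use the coordinates $y$. For $d=2n$, put

$$\mathcal A=\sum_{i\le n}\big(y_{i^*}\partial_i-y_i\partial_{i^*}\big),\qquad \mathcal N_F=\sum_{i\le n}\partial_i^\#\partial_i,\qquad y_F=(y_1,\dots,y_n).$$

Thus $\mathcal A$ is differentiation along $J_0Sx$, and the subscript $F$ refers to the fast coordinates. As in [16], we use that these operators preserve each $\mathcal H_k$. The next lemma is an uncertainty inequality of the kind used for spin squeezing [20].

**Lemma 5.** *For $\eta\ge1$ and $u\in\mathcal H_k$,*

$$\langle u,\mathcal N_Fu\rangle+\eta^2\|\mathcal Au\|^2\ge\frac{k}{2+\sqrt k/\eta}\,\|u\|^2\ge\frac13\min\big(k,\eta\sqrt k\big)\|u\|^2 .$$

*Proof.* Let $\mathcal C=\sum_{i\le n}\partial_i^\#\partial_{i^*}$. The relations $[\partial_i,\partial_j^\#]=\mathbf 1_{i=j}$ give

$$\mathcal A=\mathcal C^\#-\mathcal C,\qquad \mathcal C^\#\mathcal C-\mathcal C\mathcal C^\#=\mathcal N-2\mathcal N_F .$$

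Take $\|u\|=1$, and put $b=\langle u,\mathcal N_Fu\rangle$ and $a=\|\mathcal Au\|$. For $v\in\mathcal H_k$,

$$\langle v,\mathcal C^\#u\rangle=\sum_{i\le n}\langle\partial_{i^*}v,\partial_iu\rangle\le\sqrt{kb}\,\|v\|.$$

Thus $\|\mathcal C^\#u\|\le\sqrt{kb}$. Since $\|\mathcal Cu\|\le a+\|\mathcal C^\#u\|$,

$$k-2b=\|\mathcal Cu\|^2-\|\mathcal C^\#u\|^2\le a^2+2a\sqrt{kb}\le a^2+\frac{\sqrt k}\eta\,(b+\eta^2a^2).$$

It follows that $k\le(2+\sqrt k/\eta)(b+\eta^2a^2)$. ∎

For $J=\delta J_0$ with $\delta\ge1$, the Dirichlet form is $\sum_is_i\|\partial_iu\|^2+\delta^2\|\mathcal Au\|^2$. Taking $\eta=\delta/\sqrt{s_n}$ shows that its Rayleigh quotient on $\mathcal H_k$ is at least

$$\Lambda(k)=\max\Big\{s_dk,\ \frac13\min\big(s_nk,\ \delta\sqrt{s_nk}\big)\Big\}. \tag{12}$$

In particular, unit strength already gives a gap of at least $\gamma_{\min}/6$ in every even dimension. A gain at this strength was anticipated in [16, Remark 2].

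### 5.3 The field of quadratic growth

**Lemma 6.** *If $v$ is the sum of a polynomial and a function in $C_c^\infty$, then*

$$\big\||y|v\big\|^2\le12\langle v,\mathcal N_Fv\rangle+3d\|v\|^2+\big\||y|\mathcal Av\big\|^2, \tag{13}$$

$$\operatorname{Ent}(v^2)\le\sqrt d\,\big\langle v,(\mathcal N+d/2)^{1/2}v\big\rangle+\frac d2\|v\|^2+\frac12\big\||y|v\big\|^2. \tag{14}$$

*Proof.* From $y_i=\partial_i+\partial_i^\#$ and $\|\partial_i^\#v\|^2=\|\partial_iv\|^2+\|v\|^2$, we get

$$\|y_iv\|^2\le4\|\partial_iv\|^2+2\|v\|^2. \tag{15}$$

The polynomial $P=\sum_{i\le n}y_iy_{i^*}$ satisfies $\mathcal AP=|y|^2-2|y_F|^2$ and $|P|\le|y_F||y|$. As $\mathcal A$ is skew-symmetric,

$$\big\||y|v\big\|^2=2\big\||y_F|v\big\|^2-2\langle Pv,\mathcal Av\rangle\le3\big\||y_F|v\big\|^2+\big\||y|\mathcal Av\big\|^2 .$$

Summing (15) over $i\le n$ proves (13).

For (14), take $\|v\|=1$ and put $\psi=v\sqrt\mu$. By Hirschman's inequality,

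$$\operatorname{Ent}(v^2)=-h(\psi^2)+\frac d2\log(2\pi)+\frac12\big\||y|v\big\|^2\le h(|\hat\psi|^2)-\frac d2\log(2\pi)+\frac12\big\||y|v\big\|^2 .$$

The unit ball has volume $\omega_d\le(2\pi e/d)^{d/2}$, so

$$\int e^{-\sqrt d\,|\xi|}\,d\xi=d!\,\omega_d\,d^{-d/2}\le(2\pi e)^{d/2}.$$

Nonnegativity of relative entropy then gives

$$h(|\hat\psi|^2)\le\sqrt d\int|\xi|\,|\hat\psi|^2\,d\xi+\frac d2\log(2\pi e).$$

Multiplication by $\sqrt\mu$ carries $\mathcal N+d/2$ to $-\Delta+|y|^2/4\ge-\Delta$. Since the square root is operator monotone, $\int|\xi||\hat\psi|^2d\xi\le\langle v,(\mathcal N+d/2)^{1/2}v\rangle$. ∎

*Proof of Theorem 3(ii).* The field $J_0Sx$ is admissible and tangent to the level sets of $V$, so $g$ is admissible. The growth of $\nabla g$ is immediate. The function $y_n^2+y_{n+1}^2-2$ is annihilated by $\mathcal A$ and has Rayleigh quotient $s_n+s_{n+1}$. After a radial cutoff, it shows that $\rho\le\lambda\le2s_n$.

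Let $u\in C_c^\infty$. Write $u-\mu(u)=u_1+u_2$, where $u_1$ contains the chaoses $1,\dots,d$ and $u_2$ contains the higher ones. Put

$$G_j=\langle u_j,\mathcal N_Fu_j\rangle+d\|\mathcal Au_j\|^2,\qquad Z=\big\||y|\mathcal Au\big\|^2 .$$

Since $2V=|y|^2$ and $s_n\le1$,

$$\mathcal E(u)\ge s_n(G_1+G_2+Z). \tag{16}$$

Lemma 5 with $\eta=\sqrt d$ gives

$$\|u_1\|^2\le\langle u_1,\mathcal Nu_1\rangle\le3G_1,\qquad d\|u_2\|^2\le\sqrt d\,\langle u_2,\mathcal N^{1/2}u_2\rangle\le3G_2 .$$

Gross' inequality yields $\operatorname{Ent}(u_1^2)\le6G_1$.

The polynomial $\mathcal Au_1$ has degree at most $d$. By (15), $\||y|\mathcal Au_1\|^2\le6d\|\mathcal Au_1\|^2\le6G_1$. Therefore $\||y|\mathcal Au_2\|^2\le12G_1+2Z$, and (13) gives

$$\big\||y|u_2\big\|^2\le12G_1+21G_2+2Z .$$

On the higher chaoses, $\mathcal N+d/2\le\frac32\mathcal N$. Hence (14) gives $\operatorname{Ent}(u_2^2)\le6G_1+16G_2+Z$.

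It remains to combine the two parts. Recall that $\operatorname{Ent}(v^2)=\sup\{\mu(v^2f):\mu(e^f)\le1\}$. For such an $f$ we have $\mu(e^{f_+})\le2$, and thus

$$\mu\big((u_1+u_2)^2f\big)\le2\sum_{j=1}^2\mu(u_j^2f_+)\le2\sum_{j=1}^2\big(\operatorname{Ent}(u_j^2)+\|u_j\|^2\log2\big).$$

Using Rothaus' lemma and $d\ge2$, we conclude that

$$\operatorname{Ent}(u^2)\le\sum_{j=1}^2\big(2\operatorname{Ent}(u_j^2)+4\|u_j\|^2\big)\le36G_1+38G_2+2Z .$$

Together with (16), this gives $\rho(g)\ge s_n/20$. ∎

### 5.4 Mixing time estimates

For the lower bound we use paths on which the noise stays small. Such paths are rare, but they carry a large weight in $\chi^2$.

*Proof of Theorem 4(i) and of (6).* Put $\theta_t=\sqrt2\,\beta_t$ and $S_\theta=e^{-\theta K}Se^{\theta K}$. Conditionally on $\beta$, the process $e^{-\theta_tK}Y_t$ solves a linear equation with drift matrix $-S_{\theta_t}$ and noise covariance $2S_{\theta_t}$. This equation preserves $\mathsf N(0,I)$. The conditional transition kernel of $Y$ is therefore

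$$y\mapsto\mathsf N(M_ty,\ I-M_tM_t^T),\qquad M_t=e^{-s_dt}e^{\theta_tK}Z_t,$$

where $\dot Z_t=-B_tZ_t$, $Z_0=I$ and $B_t=S_{\theta_t}-s_dI\succeq0$.

Let $\mathbf e$ be any unit eigenvector of $S$ for $s_d$, and put $z_t=Z_t\mathbf e-\mathbf e$. Since $(S-s_dI)\mathbf e=0$ and $s_1\le1$,

$$\frac d{dt}|z_t|^2=-2z_t^TB_t(z_t+\mathbf e)\le\frac12\,\mathbf e^TB_t\mathbf e\le\frac12\,|e^{\theta_tK}\mathbf e-\mathbf e|^2\le\frac12\,\delta^2\theta_t^2 .$$

Fix $t>0$ and define $\varepsilon$ by $\varepsilon^{-2}=24\delta^2(1+t)$. On the event $\Omega=\{\sup_{s\le t}|\theta_s|<\varepsilon\}$,

$$|e^{s_dt}M_t\mathbf e-\mathbf e|\le\delta\varepsilon\big(1+\sqrt{t/2}\big)\le\frac14 .$$

Stopping the martingale $e^{\pi^2s/(4\varepsilon^2)}\cos\big(\pi\theta_s/(2\varepsilon)\big)$ at the exit from $(-\varepsilon,\varepsilon)$ gives

$$\mathbb P(\Omega)\ge e^{-\pi^2t/(4\varepsilon^2)}\ge e^{-60\delta^2t(1+t)}.$$

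Let $M_t'$ be an independent copy of $M_t$. Two vectors within distance $1/4$ of $\mathbf e$ have inner product at least $(3/4)^2-(1/4)^2=1/2$. Hence, with probability at least $e^{-120\delta^2t(1+t)}$,

$$M_t\mathbf e\cdot M_t'\mathbf e\ge\frac12e^{-2s_dt}\quad\text{for all such }\mathbf e. \tag{17}$$

Take $\nu_0=\mathsf N(\sqrt H\mathbf e,I)$, for which $D(\nu_0)=H$. Then $\nu_t$ is the mixture of the laws $\mathsf N(\sqrt HM_t\mathbf e,I)$, and Gaussian integration gives

$$D(\nu_t)=\log\mathbb E\exp\big(H\,M_t\mathbf e\cdot M_t'\mathbf e\big)\ge\frac H2e^{-2s_dt}-120\,\delta^2t(1+t).$$

If $D(\nu_t)\le\log2$, it follows that $(1+t)e^{s_dt}\ge\sqrt H/(16\delta)$. Apply the inequality $xe^{sx}\le(e^{2sx}-1)/(2s)$ with $x=1+t$ and $s=s_d$. This gives $1+t\ge\frac12\tau(\sqrt H/(8\delta))$, proving (i).

If $Y_0=0$, then $\nu_t$ is the mixture of the laws $\mathsf N(0,I-M_tM_t^T)$. Gaussian integration now gives

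$$e^{D(\nu_t)}=\mathbb E\det\big(I-M_tM_t^TM_t'M_t'^T\big)^{-1/2}\ge\mathbb E\exp\Big(\frac12\|M_t^TM_t'\|_{\mathrm{HS}}^2\Big).$$

On the event (17), the squared Hilbert–Schmidt norm is at least $qe^{-4s_dt}/4$. This proves (6). ∎

*Proof of Theorem 4(ii).* Let $f=1+\sum_{k\ge1}f_k$ be the chaos expansion of the initial density. By (12),

$$\chi^2(\nu_t\,|\,\mu)\le\sum_{k\ge1}e^{-2t\Lambda(k)}\|f_k\|^2 .$$

We estimate $f_k$ by the standard level-$k$ argument [19]. Inequality (3) with $M=\sqrt r\,I$ gives $r^k\|f_k\|^2\le e^{2rH}$. For $k\le2H$, the choice $r=k/(2H)$ yields $\|f_k\|^2\le(2eH/k)^k$.

Suppose that

$$2t\Lambda(k)\ge k\log(6eH/k)\quad\text{for all real }k\in[1,2H]. \tag{18}$$

The levels $k\le2H$ then contribute at most $\sum_{k\ge1}3^{-k}=1/2$. Since $\Lambda$ is increasing, the others contribute at most $e^{H-2t\Lambda(2H)}\le e^H(3e)^{-2H}\le1/2$. Thus (18) implies $T(H)\le t$.

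Put $v=\sqrt{6eH/k}>1$, so that (18) reads $t\ge k\log v/\Lambda(k)$. If the minimum in (12) is $s_nk$, the right side is at most $2s_n^{-1}\log(17H)$. Otherwise it is at most

$$\frac{\log v}{\max(s_d,\ v/z)},\qquad z=\frac{13\sqrt H}{\delta\sqrt{s_n}}.$$

For $v\le1+s_dz$, this is at most $\tau(z)$. For $v>1+s_dz$, it is at most $z\log v/(v-1)\le\tau(z)$, because $\log v/(v-1)$ is decreasing. ∎

## 6 Conclusions

A Stratonovich noise acts on the spectral gap and on the logarithmic Sobolev constant at different scales. For $N$ identical factors on a torus, the second scale is $\sqrt N$, and (5) describes the transition exactly when the field acts identically on all factors. For Gaussian targets, linear fields never improve the logarithmic Sobolev constant. Multiplying the pairwise matching by $\sqrt{d+2V}$ gives a constant of the order of its best spectral gap, uniformly in the even dimension.

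Two questions are left open. Theorem 2 concerns a single noise, and its proof uses that the flow is a one-parameter group. We do not know whether Lipschitz bounds alone give the same threshold for several noncommuting noises. Our results also concern continuous time. Whether the field of Theorem 3(ii) reduces the cost of a discretized sampler, a question studied for nonreversible drifts in [22], requires a separate analysis.

## References

[1] A. Abdulle, G. A. Pavliotis and G. Vilmart. Accelerated convergence to equilibrium and reduced asymptotic variance for Langevin dynamics using Stratonovich perturbations. *C. R. Math.* 357 (2019), 349–354.

[2] L. Arnold, H. Crauel and V. Wihstutz. Stabilization of linear systems by noise. *SIAM J. Control Optim.* 21 (1983), 451–461.

[3] D. Bakry, I. Gentil and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators.* Springer, 2014. See also [11, 14].

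[4] F. G. S. L. Brandão and A. W. Harrow. Product-state approximations to quantum states. *Comm. Math. Phys.* 342 (2016), 47–80.

[5] A. Christie, Y. Feng, G. Iyer and A. Novikov. Speeding up Langevin dynamics by mixing. arXiv:2303.18168.

[6] P. Constantin, A. Kiselev, L. Ryzhik and A. Zlatoš. Diffusion and mixing in fluid flow. *Ann. of Math.* 168 (2008), 643–674.

[7] M. G. Delgadino, R. S. Gvalani, G. A. Pavliotis and S. A. Smith. Phase transitions, logarithmic Sobolev inequalities, and uniform-in-time propagation of chaos for weakly interacting diffusions. *Comm. Math. Phys.* 401 (2023).

[8] S. Yu. Efroimovich. Information contained in a sequence of observations. *Problems Inform. Transmission* 15 (1979).

[9] A. Einav. On Villani's conjecture concerning entropy production for the Kac master equation. *Kinet. Relat. Models* 4 (2011), 479–497.

[10] B. Fayad. Weak mixing for reparameterized linear flows on the torus. *Ergodic Theory Dynam. Systems* 22 (2002), 187–201.

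[11] L. Gross. Logarithmic Sobolev inequalities. *Amer. J. Math.* 97 (1975), 1061–1083.

[12] A. Guillin and P. Monmarché. Optimal linear drift for the speed of convergence of an hypoelliptic diffusion. arXiv:1604.07295.

[13] I. I. Hirschman. A note on entropy. *Amer. J. Math.* 79 (1957), 152–156.

[14] M. Ledoux. *The Concentration of Measure Phenomenon.* American Mathematical Society, 2001.

[15] T. Lelièvre, F. Nier and G. A. Pavliotis. Optimal non-reversible linear drift for the convergence to equilibrium of a diffusion. *J. Stat. Phys.* 152 (2013), 237–274.

[16] G. Louis, G. A. Pavliotis and G. Vilmart. Reversible Stratonovich perturbations for accelerating convergence to equilibrium of Langevin dynamics. arXiv:2610.03191.

[17] J. Moser. On the volume elements on a manifold. *Trans. Amer. Math. Soc.* 120 (1965), 286–294.

[18] E. Nelson. The free Markoff field. *J. Funct. Anal.* 12 (1973), 211–227.

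[19] R. O'Donnell. *Analysis of Boolean Functions.* Cambridge University Press, 2014.

[20] A. S. Sørensen and K. Mølmer. Entanglement and extreme spin squeezing. *Phys. Rev. Lett.* 86 (2001), 4431–4434.

[21] H. Tossounian and R. Vaidyanathan. Partially thermostated Kac model. arXiv:1501.06104.

[22] Q. J. Zhu, Y. Marzouk, K. Spiliopoulos and B. Zhang. Optimizing irreversible perturbations of the unadjusted Langevin algorithm. arXiv:2606.05324.
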